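\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}^*}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Dg}{\mathcal{D}_g}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\EB}{\mathrm{EB}}

\title{Exact Trajectory-Restricted Error Bounds Without Invariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proximal Polyak--{\L}ojasiewicz (PL) inequality and the proximal error bound are two standard certificates of linear convergence. Chaudhry, Monod and Yano showed that they remain equivalent when restricted to a set, provided the set is closed and invariant under proximal gradient steps of every size up to $1/L$. The set of iterates of the algorithm need not have these properties. In this paper, we remove both hypotheses and find the optimal constants. We first determine the exact constants in both directions for sets invariant under the single step $1/L$. We then drop invariance and characterize the sequences of pointwise PL constants along a trajectory that force an error bound at its starting point. It suffices that the PL inequality holds at a suitably spaced sequence of iterates containing $O(\log N)$ of the first $N$, or $O(\log\log N)$ for convex problems, and we locate the critical spacing. Finally, we allow arbitrary closed nonconvex regularizers. The exact error bound constant is then of order $\nu^{-3/2}$ in the PL constant $\nu$, rather than $\nu^{-1}$.
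\end{abstract}

\section{Introduction}

Linear convergence of the proximal gradient method is usually certified by a proximal PL inequality or by a proximal error bound (EB). An algorithm visits only a small part of the space, so it is natural to impose these conditions only on a subset $\K$. Chaudhry, Monod and Yano \cite{CMY} developed this idea for objectives
\[
F(x)=f(x)+g(x)
\]
with $f$ $L$-smooth and $g$ convex. Their main result \cite[Theorem 2]{CMY} has two parts. An EB on $\K$ with constant $\mu$ gives the PL inequality on $\K$ with constant $L/(1+4L^2\mu^2)$. Conversely, the PL inequality on $\K$ with constant $\nu$ gives an EB with constant $1/L+2/\nu$, provided $\K$ is closed and is mapped into itself by the proximal gradient update for \emph{every} step size in $(0,1/L]$. These hypotheses force $\K$ to contain entire subgradient flow curves, which may lead to regions that the algorithm never sees.

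In this paper, we determine what can be deduced from the iterates alone. Theorem~\ref{thm:main} improves the first constant to $1/(2\mu+\rho\mu^2)$, where $\rho\le L$ is a weak convexity modulus of $f$. It also gives the exact constant in the converse when $\K$ is invariant under the step $1/L$ only, and it recovers the converse of \cite{CMY}, without closedness, as a limiting case.

Theorem~\ref{thm:profile} assumes no invariance. The PL constant may vary from one iterate to the next and may vanish at most of them. We identify the best EB constant with the value of a scalar problem, and we show that it is finite if and only if two explicit series converge. Theorem~\ref{thm:nonconvex} removes the convexity of $g$ and again gives the exact EB constant.

Section~\ref{sec:background} reviews earlier work and fixes notation. Section~\ref{sec:theory} states the results for convex regularizers. Section~\ref{sec:cases} gives an example, computes the thresholds, and treats nonconvex regularizers. Section~\ref{sec:discussion} lists open questions. The theorems are proved in the appendices.

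\section{Background}\label{sec:background}

We first describe the results and techniques on which we build, and then specify the problem.

\subsection{Related Work}

\paragraph{Equivalences Between Regularity Conditions.}
The PL inequality goes back to Polyak \cite{Polyak} and {\L}ojasiewicz \cite{Loj}, and the error bound to Luo and Tseng \cite{LT}. Equivalences between conditions of this type were proved for convex problems in \cite{BNPS,DL}, and for nonconvex $f$ with convex $g$ in \cite[Appendix G]{KNS}. Liao, Ding and Zheng \cite{LDZ} treat weakly convex objectives with the residual $\dist(0,\partial F(x))$. For that residual, their weak convexity argument gives a constant of the same form as in Theorem~\ref{thm:main}(i). Wu, Lee and Xie \cite{WLX} relate subdifferential and proximal error bounds for weakly convex regularizers. These results assume their conditions on the whole space, on a sublevel set, or on a neighborhood. The restricted formulation is due to \cite{CMY}, which is the closest work to ours.

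\paragraph{Lengths of Descent Sequences.}
Bounding the distance to the solution set by the length of a descent sequence is a classical technique \cite{Polyak,ABS,BNPS,GBR}. When a fixed PL inequality holds at every iterate and $g$ is convex, it already yields an EB constant of order $1/\nu$. The contribution of Theorem~\ref{thm:main}(ii) is the exact value. We know of no earlier counterpart to the characterization in Theorem~\ref{thm:profile} or to the sharp order $\nu^{-3/2}$ in Theorem~\ref{thm:nonconvex}.

\paragraph{Tight Worst-Case Analysis.}
Our one-step estimate is a variant of the refined descent inequalities of Zhang and Zhang \cite{ZZ} and of Abbaszadehpeivasti, de Klerk and Zamani \cite{AKZ}. The number $r_{1/L}^2$ below occurs in these works as a contraction factor, for convex $f$ and for $g=0$ respectively. We derive the estimate from the known difference-of-convex form of the method \cite{AKZdca,RPG}. Univariate piecewise quadratic worst cases are also familiar from this literature \cite{AKZgd}. Further rate bounds under PL conditions appear in \cite{KJH,HL}, and Cortild and Ketels \cite{CK} obtain exact rates for steps up to $1/L$ under a global subgradient PL inequality. Those rate bounds concern the objective gap, whereas our subject is the conversion between PL and EB constants.

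\subsection{Problem Setup and the Restricted Conditions}

All norms are Euclidean. Except in Section~\ref{sec:nonconvex} and Appendix~\ref{app:nonconvex}, we make the following assumption.

\begin{assumption}[Problem Class]\label{ass}
The function $f:\R^d\to\R$ has an $L$-Lipschitz gradient with $L>0$, and $f+\frac\rho2\|\cdot\|^2$ is convex, where $\rho\in[0,L]$. The function $g:\R^d\to\R\cup\{+\infty\}$ is proper, closed and convex. The objective $F=f+g$ attains its minimum $F^*$ on a nonempty set $\X$.
\end{assumption}

The value $\rho=L$ is valid for every $L$-smooth $f$ and gives the class considered in \cite{CMY}. The value $\rho=0$ corresponds to convex $f$. We write $\partial F=\nabla f+\partial g$ and
\begin{gather*}
T_\lambda(x)=\prox_{\lambda g}(x-\lambda\nabla f(x)),\qquad \Gm_\lambda(x)=\frac{x-T_\lambda(x)}{\lambda},\\
\Dg(x,\alpha)=-2\alpha\min_y\Big[\langle\nabla f(x),y-x\rangle+\frac\alpha2\|y-x\|^2+g(y)-g(x)\Big].
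\end{gather*}
For $x\in\dom F$, the quantity $\Dg(x,\alpha)$ is nondecreasing in $\alpha>0$ \cite[Appendix E]{KNS}. This follows by substituting $y=x+w/\alpha$ and using the monotonicity of the difference quotients of $g$.

\begin{definition}[Restricted Conditions; \cite{CMY}]
The conditions $\PL(\nu)$ and $\EB(\mu)$ hold at $x\in\dom F$ if, respectively,
\[
\tfrac12\Dg(x,L)\ge\nu\,(F(x)-F^*),\qquad \dist(x,\X)\le\mu\|\Gm_{1/L}(x)\|.
\]
They hold on $\K$ if they hold at each point of $\K\cap\dom F$.
\end{definition}

We call $\K$ \emph{$\lambda$-invariant} if $T_\lambda(\K\cap\dom F)\subseteq\K$. The condition $\PL(0)$ always holds. If $\PL(\nu)$ holds at $x$ with $\nu\ge L$, then $T_{1/L}(x)\in\X$ by identity \eqref{eq:identity} below, so $\EB(1/L)$ holds at $x$. We therefore only need to derive error bounds for $\nu<L$.

\section{An Exact Trajectory-Restricted Equivalence}\label{sec:theory}

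We begin with invariant sets, where the optimal constants have closed forms, and then pass to arbitrary trajectories.

\subsection{Restricted Error Bounds and PL on Invariant Sets}

For $\nu\in(0,L)$ and $\lambda\in(0,1/L]$, define
\[
r_\lambda=\sqrt{\frac{(1+\lambda\rho)(1-\lambda\nu)}{1+\lambda\rho+\lambda\nu}},\qquad
\mu_\lambda=\frac1L+\Big(1+\frac\rho L\Big)\frac{\lambda}{1-r_\lambda},\qquad
\mu_0=\frac1L+\Big(1+\frac\rho L\Big)\frac1\nu .
\]
We have $\mu_\lambda\to\mu_0$ as $\lambda\to0$, because
\begin{equation}\label{eq:r}
\frac{\lambda}{1-r_\lambda}=\frac{(1+r_\lambda)(1+\lambda\rho+\lambda\nu)}{(2+\lambda\rho)\,\nu}.
\end{equation}

\begin{theorem}[Sharp Equivalence of Restricted EB and PL]\label{thm:main}
Let $\K\subseteq\R^d$ be any set.
\begin{itemize}
\item[(i)] If $\EB(\mu)$ holds on $\K$ with $\mu>0$, then $\PL\big(1/(2\mu+\rho\mu^2)\big)$ holds on $\K$.
\item[(ii)] If $\PL(\nu)$ holds on $\K$ with $\nu\in(0,L)$ and $\K$ is $1/L$-invariant, then $\EB(\mu_{1/L})$ holds on $\K$.
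\item[(iii)] If the set in (ii) is also $\lambda$-invariant for some $\lambda\in(0,1/L]$, then $\EB(\mu_\lambda)$ holds on $\K$. If this is so for a sequence of step sizes tending to zero, then $\EB(\mu_0)$ holds on $\K$.
\end{itemize}
For all $L$ and $\rho\in[0,L]$, the constant in (i) is optimal for every $\mu\ge1/L$, and the constants $\mu_{1/L}$ in (ii) and $\mu_0$ in (iii) are optimal for every $\nu\in(0,L)$. All three are attained with $d=1$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. Part (i) is always strictly stronger than the first half of \cite[Theorem 2]{CMY}, since
\[
(1/L+4L\mu^2)-(2\mu+L\mu^2)=(1-L\mu)^2/L+2L\mu^2>0 .
\]
Part (iii) with $\rho=L$ contains the second half and shows that closedness is not needed.

To interpret (ii), apply the inequality of arithmetic and geometric means to the square root in \eqref{eq:r}. This gives
\[
\mu_{1/L}\le\frac1\nu+\frac{3}{2L}\quad(\rho=0),\qquad\qquad
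\mu_{1/L}\le\frac{8}{3\nu}+\frac{4}{3L}\quad(\rho=L),
\]
and the leading terms are exact as $\nu\to0$. For convex $f$, we thus obtain a smaller constant than $1/L+2/\nu$ under weaker hypotheses. For $\rho=L$, we have $r_{1/L}>1-\nu/L$, and hence $\mu_{1/L}>1/L+2/\nu$. By optimality, the constant of \cite{CMY} cannot be kept under one-step invariance. The exact price is a factor that tends to $4/3$.

\subsection{Error Bounds Without Invariance}

A trajectory may leave a favorable set and return to it, or pass through sets with different constants. We describe both situations by a \emph{profile}, that is, a sequence $(\nu_k)_{k\ge0}$ in $[0,L)$. For example, if $\PL(\nu)$ holds on an arbitrary set $\K$, we may take $\nu_k=\nu$ when $x_k\in\K$ and $\nu_k=0$ otherwise.

\begin{definition}[Error Bound Constant of a Profile]
Fix $L$ and $\rho$. A trajectory $x_{k+1}=T_{1/L}(x_k)$ with $x_0\in\dom F$ \emph{has profile} $(\nu_k)$ if $\PL(\nu_k)$ holds at $x_k$ for every $k$. Let $\mu^*$ be the least $\mu$ such that $\EB(\mu)$ holds at $x_0$ for all such trajectories of all problems satisfying Assumption~\ref{ass}, in every dimension. We put $\mu^*=\infty$ if there is no such $\mu$.
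\end{definition}

Let $M=1+\rho/L$ and
\[
A_k=\frac{M}{M+1}\cdot\frac{L-\nu_k}{\nu_k}\quad\text{if }k\ge1\text{ and }\nu_k>0,\qquad A_k=\infty\quad\text{otherwise}.
\]
We call a nonnegative sequence $(a_k)_{k\ge0}$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
a_{k+1}\le Ma_k\quad\text{for all }k,\qquad \sum_{j>k}a_j^2\le A_ka_k^2\quad\text{whenever }A_k<\infty .
\end{equation}
Finally, with the convention $1/\infty=0$, define
\begin{equation}\label{eq:z}
z_k=\inf_{i\ge0}\Big(\sum_{l=1}^{i}M^{2l}+M^{2i}A_{k+i}\Big),\qquad p_k=\frac1{1+z_k},\qquad P_k=\prod_{j<k}(1-p_j),\qquad u_k=p_kP_k .
\end{equation}
These definitions give
\begin{equation}\label{eq:rec}
z_k=\min\{A_k,\,M^2(1+z_{k+1})\}>0,\qquad u_k=P_k-P_{k+1}=\frac{P_{k+1}}{z_k},\qquad u_{k+1}=\frac{P_{k+1}}{1+z_{k+1}} .
\end{equation}

\begin{theorem}[Characterization of Trajectory Error Bounds]\label{thm:profile}
For every profile,
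\[
L\mu^*=\Lambda:=\sup\Big\{\sum_{k\ge0}a_k\ \Big|\ (a_k)\text{ is admissible and }a_0=1\Big\}.
\]
This number is finite if and only if
\[
R:=\sum_{k\ge0}\sqrt{u_k}<\infty\qquad\text{and}\qquad S:=\sum_{k\ge1}P_k<\infty .
\]
In that case $L\mu^*\le(R+\sqrt S)/\sqrt{p_0}$, and every trajectory with this profile converges to a point of $\X$ and has length at most $\mu^*\|\Gm_{1/L}(x_0)\|$.
\end{theorem}

The proof is in Appendix~\ref{app:profile}. The PL inequality at one iterate limits the total decrease that remains after it. Since a step can exceed its predecessor by a factor of at most $M$, it also restricts the earlier iterates, and $z_k$ records the strongest restriction inherited at time $k$. Neither series can be omitted from the upper bound's proof: $R$ accounts for the decrease that the profile forces, and $S$ for any further decrease.

\section{Case Studies and Extensions}\label{sec:cases}

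We now show that the weaker hypotheses cover new situations, evaluate the criterion of Theorem~\ref{thm:profile}, and extend the equivalence beyond convex regularizers.

\subsection{Polyhedral Constraints: A Quadratic Program}

Let $f(s,t)=(s^2-t^2)/2$, so that $L=\rho=1$, and let $g$ be the indicator function of
\[
\{(s,t)\mid 0\le t\le1,\ 2s\ge2+t\}.
\]
On this set $f\ge\frac12+\frac t2-\frac{3t^2}8$, so the unique minimizer is $(1,0)$ and $F^*=\frac12$. The map $T_1$ sends $x_0=(16,\frac14)$ to $(1,0)$, and $\frac12\Dg(x_0,1)=F(x_0)-F^*-\frac1{16}$. Hence $\K=\{x_0,(1,0)\}$ is $1$-invariant and satisfies $\PL(0.999)$, and Theorem~\ref{thm:main}(ii) applies.

In contrast, iterating $T_{1/2}$ from $x_0$ gives $(8,\frac38)$, $(4,\frac9{16})$, $(2,\frac{27}{32})$ and $(\frac32,1)$. The last point is fixed by $T_1$, so $\Dg$ vanishes there, while $F=\frac58>F^*$. Thus no set that contains $x_0$ and has the invariance required in \cite{CMY} satisfies $\PL(\nu)$ for any $\nu>0$.

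\subsection{Decaying Constants and Sparse Visits}

\begin{corollary}[Thresholds]\label{cor}
\leavevmode
\begin{itemize}
\item[(a)] If $c>0$ and $\nu_k=cL/k$ for all large $k$, then $\mu^*<\infty$ if and only if $c>\dfrac{L+\rho}{2L+\rho}$.
\end{itemize}
Next let $\nu_k=\nu\in(0,L)$ at times $1\le k_1<k_2<\cdots$, let $\nu_k=0$ at all other times, and let $b>1$.
\begin{itemize}
\item[(b)] If $\rho>0$ and $k_j=\lfloor b^j\rfloor$ for all large $j$, then $\mu^*<\infty$ if and only if $b<b_*:=1+\dfrac{(L+\rho)\nu}{\rho(L-\nu)}$.
\item[(c)] If $\rho=0$ and $k_j=\lfloor2^{b^j}\rfloor$ for all large $j$, then $\mu^*<\infty$ for $b<2$ and $\mu^*=\infty$ for $b>2$.
\end{itemize}
\end{corollary}

\begin{proof}
In (a), $A_k$ is eventually increasing, so $z_k=A_k$ for large $k$. With $c'=c(M+1)/M$, we get $p_k=c'/k+O(k^{-2})$. Hence $P_k\asymp k^{-c'}$ and $u_k\asymp k^{-1-c'}$, and each series converges exactly when $c'>1$.

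For (b) and (c), let $A$ be the common value of the $A_{k_j}$, and put $n_j=k_{j+1}-k_j$ and $U_j=u_{k_j}$. The infimum in \eqref{eq:z} is attained at the first visit at or after time $k$. By \eqref{eq:rec}, it follows that $P_{k_j+1}=AU_j$ and that $u_{k+1}=M^2u_k$ for $k_j<k<k_{j+1}$. Summing $u_k=P_k-P_{k+1}$ over the block $k_j<k\le k_{j+1}$ gives
\[
U_{j+1}=\frac{A}{A+\sigma_j}\,U_j,\qquad \sigma_j=\sum_{i=0}^{n_j-1}M^{-2i}.
\]
On this block, $AU_{j+1}\le P_k\le AU_j$.

In (b), $\sigma_j$ tends to $M^2/(M^2-1)$ with summable error, and $1+M^2/((M^2-1)A)=b_*$. Thus $U_j\asymp b_*^{-j}$. The block contributes $O(\sqrt{U_j})$ to $R$, so $R<\infty$. Its contribution to $S$ is of order $n_jU_j\asymp(b/b_*)^j$.

In (c), $\sigma_j=n_j$. The block contributes $n_j\sqrt{U_{j+1}}\asymp\sqrt{n_jU_j}$ to $R$ and at most $An_jU_j$ to $S$. Since $\log_2n_j=b^{j+1}+O(1)$, we have $\log_2(n_jU_j)=\frac{b-2}{b-1}\,b^{j+1}+O(j)$, and the claim follows.
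\end{proof}

For general $L$-smooth $f$, the thresholds are $c=2/3$ and $b_*=(L+\nu)/(L-\nu)$. A trajectory may therefore spend only $O(\log N)$ of its first $N$ iterations in $\K$, for every $N$, and still satisfy an error bound at $x_0$. The constant depends only on $L$, $\rho$, $\nu$ and the visiting times. For convex $f$, the count drops to $O(\log\log N)$.

\subsection{Extension to Nonconvex Regularizers}\label{sec:nonconvex}

We now keep Assumption~\ref{ass} but require only that $g$ be proper and closed. This admits the $\ell_0$ penalty as well as sparsity and rank constraints. For $\lambda<1/L$, the set $T_\lambda(x)$ is nonempty but may have several elements, and $\lambda$-invariance means that all of them lie in $\K$. The error bound for $x^+\in T_\lambda(x)$ reads
\begin{equation}\label{eq:ebnc}
\dist(x,\X)\le\mu\,\|x-x^+\|/\lambda .
\end{equation}

\begin{theorem}[Restricted EB and PL for Nonconvex Regularizers]\label{thm:nonconvex}
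Let $0<\lambda<1/L$.
\begin{itemize}
\item[(i)] Suppose that $\K$ is $\lambda$-invariant and that $\frac12\Dg(x,1/\lambda)\ge\nu(F(x)-F^*)$ on $\K\cap\dom F$, where $0<\nu<1/\lambda$. Then \eqref{eq:ebnc} holds for all $x\in\K\cap\dom F$ and $x^+\in T_\lambda(x)$, with
\[
\mu=\lambda+\frac{1+\lambda\rho}{1-\lambda L}\cdot\frac{1-\lambda\nu}{\nu}\Big(1+\frac1{\sqrt{\lambda\nu}}\Big).
\]
For all values of the parameters, this constant is attained with $d=1$ and $\K=\R$.
\item[(ii)] Suppose that \eqref{eq:ebnc} holds at $x\in\dom F$ for some $\mu>0$ and some $x^+\in T_\lambda(x)$. Then for each $\gamma\in(\lambda,1/L)$ we have $\frac12\Dg(x,1/\gamma)\ge\nu(F(x)-F^*)$, where
\[
\frac1\nu=\gamma+\frac{\gamma(1+\gamma\rho)\mu^2}{\lambda(\gamma-\lambda)} .
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:nonconvex}. Both implications thus survive, the second after an arbitrarily small increase of the step. However, the order $\nu^{-1}$ in Theorem~\ref{thm:main} becomes $\nu^{-3/2}$, even when the PL inequality is global. The restriction $\lambda<1/L$ is necessary in (i). Indeed, for $\lambda=1/L$, the extremal examples with $\rho=0$ and smoothness constants $L'\uparrow L$ are $L$-smooth, and their EB constants are unbounded.

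\section{Discussion}\label{sec:discussion}

The passage from a restricted PL inequality to an error bound needs no information between the iterates, and it needs the inequality at very few of them. For convex regularizers, the worst case is governed exactly by the scalar constraints \eqref{eq:admissible}. Several questions remain open:
\begin{itemize}
\item \textbf{Other Step Sizes:} We do not claim that $\mu_\lambda$ is optimal for $0<\lambda<1/L$, nor that the constant in Theorem~\ref{thm:nonconvex}(ii) is. Steps above $1/L$ require a different argument.
\item \textbf{Structured Regularizers:} The extremal regularizer in Theorem~\ref{thm:nonconvex} is built for the purpose. We do not know whether the $\ell_0$ penalty also exhibits the order $\nu^{-3/2}$.
\item \textbf{Stochastic Methods:} Random iterates are more likely to return to a favorable set than to remain in it, so a stochastic version of Theorem~\ref{thm:profile} would be useful.
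\end{itemize}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first establish a one-step estimate and then construct trajectories along which it is tight.

\subsection{One Proximal Gradient Step}

Fix $\lambda\in(0,1/L]$ and put $m=1-\lambda L$ and $M=1+\lambda\rho$. For $\lambda=1/L$, this agrees with the earlier meaning of $M$. Let
\[
h=\tfrac12\|\cdot\|^2-\lambda f,\qquad B(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle .
\]
The assumptions on $f$ give
\begin{equation}\label{eq:B}
\tfrac m2\|y-x\|^2\le B(y,x)\le\tfrac M2\|y-x\|^2\qquad\text{for all }x,y.
\end{equation}
By \cite[Theorem 2.1.5]{Nes}, the bounds $0\le B(y,x)\le\frac M2\|y-x\|^2$ imply
\begin{equation}\label{eq:coco}
\|\nabla h(y)-\nabla h(x)\|^2\le2M\,B(y,x)\le M^2\|y-x\|^2 .
\end{equation}
For $x\in\dom F$, the point $x^+=T_\lambda(x)$ minimizes
\[
Q_x(y):=\lambda F(y)+B(y,x)=\lambda\big[f(x)+\langle\nabla f(x),y-x\rangle+g(y)\big]+\tfrac12\|y-x\|^2 .
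\]
The minimum value is $\lambda$ times the forward--backward envelope \cite{STP}. With $\delta(x):=\lambda\sqrt{\Dg(x,1/\lambda)}$, the definition of $\Dg$ becomes
\begin{equation}\label{eq:identity}
\lambda F(x)-\tfrac12\delta(x)^2=Q_x(x^+)=\lambda F(x^+)+B(x^+,x).
\end{equation}
We measure progress by the nonnegative potential
\[
E(x):=\frac{2\lambda M\,(F(x)-F^*)+\delta(x)^2}{M+1}.
\]

\begin{lemma}[One-Step Estimates]\label{lem:step}
For $x\in\dom F$, the following hold.
\begin{itemize}
\item[(a)] $\|x-x^+\|\le\delta(x)\le\lambda\dist(0,\partial F(x))$.
\item[(b)] $\lambda\dist(0,\partial F(x^+))\le M\|x-x^+\|$.
\item[(c)] $E(x^+)\le E(x)-\delta(x)^2$.
\item[(d)] If $\PL(\nu)$ holds at $x$ with $\nu\in(0,L)$, then $(1-r_\lambda^2)E(x)\le\delta(x)^2$. For $\lambda=1/L$, the converse also holds.
\end{itemize}
\end{lemma}

\begin{proof}
The function $Q_x$ is $1$-strongly convex, and $\partial Q_x(y)=\lambda\partial F(y)+\nabla h(y)-\nabla h(x)$. Hence $\frac12\delta(x)^2=Q_x(x)-\min Q_x$ lies between $\frac12\|x-x^+\|^2$ and $\frac12\dist(0,\partial Q_x(x))^2$. This is (a).

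Since $0\in\partial Q_x(x^+)$, the vector $v=\nabla h(x)-\nabla h(x^+)$ belongs to $\lambda\partial F(x^+)$. Now \eqref{eq:coco} gives (b).

By (a) at $x^+$ and \eqref{eq:coco}, we have $\delta(x^+)^2\le\|v\|^2\le2MB(x^+,x)$. Part (c) follows, because \eqref{eq:identity} yields
\begin{equation}\label{eq:E}
E(x)-E(x^+)=\delta(x)^2+\frac{2MB(x^+,x)-\delta(x^+)^2}{M+1}.
\end{equation}

For (d), put $q=\lambda\nu$, so that $1-r_\lambda^2=q(M+1)/(M+q)$. The asserted inequality is then equivalent to $2\lambda q(F(x)-F^*)\le\delta(x)^2$, that is, to $\frac12\Dg(x,1/\lambda)\ge\nu(F(x)-F^*)$. It remains to recall that $\Dg(x,1/\lambda)\ge\Dg(x,L)$.
\end{proof}

For $\lambda=1/L$ and $A_k<\infty$, part (d) says that
\begin{equation}\label{eq:PLE}
\PL(\nu_k)\text{ holds at }x\quad\Longleftrightarrow\quad E(x)\le(1+A_k)\,\delta(x)^2 .
\end{equation}

\subsection{Extremal Trajectories}

\begin{lemma}[Realization of Admissible Sequences]\label{lem:real}
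Let $(a_k)$ be summable and admissible for a profile $(\nu_k)$, with $a_0=1$. Then some problem satisfying Assumption~\ref{ass} with $d=1$ has a trajectory with this profile such that $\dist(x_0,\X)=\sum_ka_k$ and $|\Gm_{1/L}(x_0)|=L$.
\end{lemma}

\begin{proof}
Let $\lambda=1/L$ and $x_k=\sum_{j\ge k}a_j$. Define $\varphi(t)=0$ for $t\le0$, $\varphi(t)=x_1$ for $t\ge x_0$, and
\[
\varphi(t)=\min\{x_{k+2}+M(t-x_{k+1}),\ x_{k+1}\}\qquad\text{for }t\in[x_{k+1},x_k].
\]
Since $a_{k+1}\le Ma_k$, these formulas agree at the endpoints and give $\varphi(x_k)=x_{k+1}$. The function $\varphi$ is nondecreasing and $M$-Lipschitz, and $\varphi(t)<t$ for $t>0$. For $c>0$, set
\[
f(t)=L\int_0^t(s-\varphi(s))\,ds,\qquad g(t)=c\max\{t-x_1,0\}.
\]
Then $f'$ is Lipschitz with $f''\in[-\rho,L]$ almost everywhere. Moreover $h'=\varphi$, $\X=\{0\}$ and $F^*=0$. The gradient step sends $x_k$ to $x_{k+1}$, which minimizes $g$. Hence $T_{1/L}(x_k)=x_{k+1}$, and the two stated equalities hold.

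It remains to check the profile. We have
\[
B(x_{k+1},x_k)=\int_{x_{k+1}}^{x_k}\big(\varphi(x_k)-\varphi(t)\big)\,dt=\frac{a_{k+1}^2}{2M}.
\]
For $k\ge1$, the function $g$ vanishes at $x_k$ and $x_{k+1}$, so $\delta(x_k)=a_k$. By \eqref{eq:E}, $E(x_k)-E(x_{k+1})=a_k^2$. As $E(x_k)\to0$, this gives $E(x_k)=\sum_{j\ge k}a_j^2$. Admissibility and \eqref{eq:PLE} now give $\PL(\nu_k)$ at $x_k$ for all $k\ge1$.

Finally, \eqref{eq:identity} shows that $F(x_0)-\Dg(x_0,L)/(2L)$ does not depend on $c$, whereas $F(x_0)\to\infty$ as $c\to\infty$. Since $\nu_0<L$, the condition $\PL(\nu_0)$ holds at $x_0$ for large $c$.
\end{proof}

\subsection{Proof of the Theorem}

\paragraph{Direction 1: Restricted EB $\Longrightarrow$ Restricted PL.}
Take $\lambda=1/L$ and $x\in\K\cap\dom F$. We may assume $x\notin\X$. Let $x^*$ be a nearest point of the closed set $\X$, and put $\ell=\|x-x^*\|$ and $a=\|x-x^+\|$. By hypothesis, $0<\ell\le L\mu a$. Using $Q_x\ge\lambda F^*$, the strong convexity of $Q_x$, and \eqref{eq:B}, we obtain
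\begin{align*}
0\le Q_x(x^+)-\lambda F^*&\le B(x^*,x)-\tfrac12\|x^*-x^+\|^2\le\tfrac M2\ell^2-\tfrac12(\ell-a)^2\\
&=\tfrac12\big[(M-1)\ell^2+2a\ell-a^2\big]\le\tfrac12a^2\big[L(2\mu+\rho\mu^2)-1\big].
\end{align*}
The last bracket is therefore nonnegative, so Lemma~\ref{lem:step}(a) allows us to replace $a$ by $\delta(x)$ in the last expression. By \eqref{eq:identity},
\[
\lambda(F(x)-F^*)\le\tfrac12\delta(x)^2L(2\mu+\rho\mu^2)=\tfrac\lambda2\,\Dg(x,L)\,(2\mu+\rho\mu^2).
\]
This proves (i).

\paragraph{Direction 2: Restricted PL $\Longrightarrow$ Restricted EB.}
Let $\K$ be both $1/L$-invariant and $\lambda$-invariant, and write $r=r_\lambda$. Part (ii) is the case $\lambda=1/L$.

\emph{Step 1: The length of a trajectory.} Let $y_0\in\K\cap\dom F$, $y_{k+1}=T_\lambda(y_k)$ and $\tau_k=\sqrt{E(y_k)}$. Lemma~\ref{lem:step}(c) and (d) give $\tau_{k+1}\le r\tau_k$, or equivalently $\tau_k+\tau_{k+1}\le\frac{1+r}{1-r}(\tau_k-\tau_{k+1})$. Hence
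\[
\delta(y_k)^2\le\tau_k^2-\tau_{k+1}^2\le\frac{1+r}{1-r}\,(\tau_k-\tau_{k+1})^2 .
\]
Taking square roots, summing, and using parts (a) and (d), we find
\[
\sum_{k\ge0}\|y_k-y_{k+1}\|\le\sqrt{\frac{1+r}{1-r}}\;\tau_0\le\frac{\delta(y_0)}{1-r}\le\frac{\lambda}{1-r}\dist(0,\partial F(y_0)).
\]
In particular, $(y_k)$ converges. Since $\tau_k\to0$, we have $F(y_k)\to F^*$, and the limit lies in $\X$ by lower semicontinuity. The right-hand side therefore bounds $\dist(y_0,\X)$.

\emph{Step 2: The first step.} Given $x\in\K\cap\dom F$, take $y_0=T_{1/L}(x)$. Then $\|x-y_0\|=\|\Gm_{1/L}(x)\|/L$. Lemma~\ref{lem:step}(b) with step $1/L$ gives $\dist(0,\partial F(y_0))\le(1+\rho/L)\|\Gm_{1/L}(x)\|$. Step 1 and the triangle inequality yield $\EB(\mu_\lambda)$ at $x$. Letting $\lambda\to0$ along the given sequence completes (iii).

\paragraph{Optimality in (i).}
Let $L\mu\ge1$, let $f(t)=(1+\rho\mu)t-\rho t^2/2$, and let $g$ be the indicator function of $[0,\mu]$. On this interval $f'\ge1$, so $\X=\{0\}$ and $\Gm_{1/L}(t)=\min\{f'(t),Lt\}\ge t/\mu$. Thus $\EB(\mu)$ holds on $\K=\R$. At $t=\mu$, we have $\Dg(\mu,L)=1$ and $F(\mu)-F^*=(2\mu+\rho\mu^2)/2$, so no larger PL constant is valid.

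\paragraph{Optimality in (ii).}
Take the constant profile $\nu_k=\nu$ and $r=r_{1/L}$, so that $A_k=r^2/(1-r^2)$ for $k\ge1$. The sequence with $a_0=1$ and $a_k=(1+\rho/L)r^{k-1}$ for $k\ge1$ is admissible, and its sum is $L\mu_{1/L}$. Let $\K$ consist of the trajectory from Lemma~\ref{lem:real} and its limit $0$. This set is closed and $1/L$-invariant, and it satisfies $\PL(\nu)$. At $x_0$, the bound $\EB(\mu_{1/L})$ is an equality.

\paragraph{Optimality in (iii).}
Define $f$ by $f(0)=0$, $f'(t)=\nu t$ for $t\le1$, and $f'(t)=\nu-\rho(t-1)$ for $t\ge1$. Put $\bar x=1+\nu/(L+\rho)$ and
\[
g(t)=\frac{\nu(\nu+\rho)}{L-\nu}\max\{t-1,0\}\quad\text{on }[0,\bar x],\qquad g=+\infty\quad\text{elsewhere}.
\]
Since $f'>0$ on $(0,\bar x]$, we have $\X=\{0\}$. The gradient step maps $[0,\bar x]$ onto $[0,1]$, where $g$ is minimal. Thus $\Gm_{1/L}=f'$ and $\Dg(\cdot,L)=(f')^2+2Lg$ on $[0,\bar x]$. Substitution gives
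\[
\tfrac12\Dg(t,L)-\nu F(t)=\tfrac12\rho(\rho+\nu)\max\{t-1,0\}^2\ge0 .
\]
So $\PL(\nu)$ holds on $\K=\R$, which is invariant under all steps. Finally, $f'(\bar x)=\nu L/(L+\rho)$, and hence $\bar x/\Gm_{1/L}(\bar x)=\mu_0$. \qed

\section{Proof of Theorem~\ref{thm:profile}}\label{app:profile}

Throughout this appendix, $\lambda=1/L$. An admissible sequence with $a_0=0$ vanishes identically. By homogeneity, if $\Lambda<\infty$, then $\sum_ka_k\le\Lambda a_0$ for every admissible sequence. Note also that $P_k>0$ for all $k$, since $z_k>0$.

\medskip
\emph{Step 1: Decay of tails.} Let $(a_k)$ be nonnegative and square summable, let $\theta\ge0$, and put $V_k=\theta+\sum_{j\ge k}a_j^2$. Suppose that $a_{k+1}\le Ma_k$ for all $k$, and that $V_{k+1}\le A_ka_k^2$ whenever $A_k<\infty$. We claim that
\begin{equation}\label{eq:tail}
V_{k+1}\le(1-p_k)V_k\qquad\text{for all }k.
\end{equation}
This is clear if $z_k=\infty$. Otherwise, for each $i\ge0$ with $A_{k+i}<\infty$,
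\[
V_{k+1}=\sum_{l=1}^ia_{k+l}^2+V_{k+i+1}\le\Big(\sum_{l=1}^iM^{2l}+M^{2i}A_{k+i}\Big)a_k^2 .
\]
Taking the infimum gives $V_{k+1}\le z_k(V_k-V_{k+1})$, which is \eqref{eq:tail}.

\medskip
\emph{Step 2: If $R$ and $S$ are finite, then so is $\Lambda$.} Since $S<\infty$, some $A_k$ is finite. Hence $p_0>0$ and every admissible sequence is square summable. Let $(a_k)$ be admissible with $a_0=1$, and apply Step 1 with $\theta=0$. The sequence $W_k=V_k/P_k$ is nonincreasing, and $p_0W_0\le V_0-V_1=1$. Moreover,
\[
a_k^2=P_kW_k-P_{k+1}W_{k+1}=u_kW_k+P_{k+1}(W_k-W_{k+1}).
\]
By subadditivity of the square root and the Cauchy--Schwarz inequality,
\[
\sum_ka_k\le\sqrt{W_0}\,R+\sqrt S\,\Big(\sum_k(W_k-W_{k+1})\Big)^{1/2}\le\frac{R+\sqrt S}{\sqrt{p_0}} .
\]

\medskip
\emph{Step 3: If $\Lambda$ is finite, then so are $R$ and $S$.} By \eqref{eq:rec}, we have $u_{k+1}\le M^2u_k$ for all $k$, and
\[
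\sum_{j>k}u_j\le P_{k+1}=z_ku_k\le A_ku_k\qquad\text{whenever }A_k<\infty .
\]
So $(\sqrt{u_k})$ is admissible, and $R\le\Lambda\sqrt{u_0}<\infty$.

Next fix $N\ge1$ and let $S_N=\sum_{k=1}^NP_k$. Put $w_k=P_{k+1}/S_N$ for $0\le k<N$ and $w_k=0$ for $k\ge N$. With $W_k=\sum_{j\ge k}w_j$, define $a_k\ge0$ by
\[
a_k^2=P_kW_k-P_{k+1}W_{k+1}=u_kW_k+P_{k+1}w_k .
\]
The sequences $(W_k)$ and $(P_{k+1}w_k)$ are nonincreasing and $M\ge1$, so $a_{k+1}\le Ma_k$. If $A_k<\infty$, then
\[
\sum_{j>k}a_j^2=P_{k+1}W_{k+1}\le A_ku_kW_k\le A_ka_k^2 .
\]
Thus $(a_k)$ is admissible, and $a_0^2\le P_0W_0=1$. It follows that
\[
\Lambda\ge\sum_ka_k\ge\sum_{k<N}\sqrt{P_{k+1}w_k}=\sqrt{S_N}.
\]
Letting $N\to\infty$ gives $S\le\Lambda^2$.

\medskip
\emph{Step 4: $L\mu^*\le\Lambda$.} Assume $\Lambda<\infty$, and consider a trajectory with the given profile. Put $a_0=\|x_0-x_1\|$ and $a_k=\delta(x_k)$ for $k\ge1$. By Lemma~\ref{lem:step}(a) and (b),
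\[
a_{k+1}\le M\|x_k-x_{k+1}\|\le Ma_k\qquad\text{for all }k\ge0.
\]
By Lemma~\ref{lem:step}(c), $(a_k)$ is square summable and $E(x_k)$ decreases to some $\theta\ge0$. When $A_k<\infty$, the same estimate and \eqref{eq:PLE} give
\[
\theta+\sum_{j>k}a_j^2\le E(x_{k+1})\le E(x_k)-a_k^2\le A_ka_k^2 .
\]
Hence $(a_k)$ is admissible, and the trajectory has length at most $\Lambda a_0=(\Lambda/L)\|\Gm_{1/L}(x_0)\|$.

Step 1 applies with this $\theta$ and gives $\theta\le V_k\le P_kV_0$. By Step 3, $P_k\to0$, so $\theta=0$ and $F(x_k)\to F^*$. The limit of the trajectory therefore lies in $\X$, and $\EB(\Lambda/L)$ holds at $x_0$.

\medskip
\emph{Step 5: $L\mu^*\ge\Lambda$.} Let $(a_k)$ be admissible with $a_0=1$. Replacing the terms after index $N$ by zero preserves admissibility. Lemma~\ref{lem:real} then gives $L\mu^*\ge\sum_{k\le N}a_k$. Taking the supremum over $N$ and $(a_k)$ completes the proof, whether or not $\Lambda$ is finite. \qed

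\section{Proof of Theorem~\ref{thm:nonconvex}}\label{app:nonconvex}

We use $h$, $B$, $Q_x$ and $\delta$ from Appendix~\ref{app:main}, now with $m=1-\lambda L>0$. The function $Q_x$ is closed and satisfies $Q_x\ge\lambda F^*+\frac m2\|\cdot-x\|^2$, so its set of minimizers $T_\lambda(x)$ is nonempty. Relations \eqref{eq:B}--\eqref{eq:identity} do not use the convexity of $g$ and hold for every $x^+\in T_\lambda(x)$. In part (i), we write $q=\lambda\nu\in(0,1)$.

\medskip
\emph{Step 1: The error bound in (i).} Let $x_0=x$ and $x_1=x^+$, and choose $x_{k+1}\in T_\lambda(x_k)$ for $k\ge1$. Put
\[
a_k=\|x_k-x_{k+1}\|,\qquad\Delta_k=\lambda(F(x_k)-F^*).
\]
The PL hypothesis reads $\frac12\delta(x_k)^2\ge q\Delta_k$. By \eqref{eq:B} and \eqref{eq:identity},
\begin{equation}\label{eq:ncdescent}
\Delta_{k+1}\le(1-q)\Delta_k-\tfrac m2a_k^2 .
\end{equation}
Multiplying by $(1-q)^{-k}$ and summing over $k\ge1$ gives
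\begin{equation}\label{eq:ncsum}
\frac m2\sum_{k\ge1}(1-q)^{-k}a_k^2\le\Delta_1 .
\end{equation}
On $\dom F$, the difference $Q_{x_1}-Q_{x_0}$ is affine with gradient $\nabla h(x_0)-\nabla h(x_1)$. Since $Q_{x_0}(x_1)\le Q_{x_0}(x_2)$, we obtain
\begin{equation}\label{eq:ncfirst}
q\Delta_1\le Q_{x_1}(x_1)-Q_{x_1}(x_2)\le\langle\nabla h(x_0)-\nabla h(x_1),\,x_1-x_2\rangle\le Ma_0a_1 .
\end{equation}
Let $c=M(1-q)a_0/(mq)$. Combining \eqref{eq:ncsum} with \eqref{eq:ncfirst} and completing the square gives
\[
(a_1-c)^2+\sum_{k\ge2}(1-q)^{1-k}a_k^2\le c^2 .
\]
Since $\sum_{k\ge1}(1-q)^{k-1}=1/q$, the Cauchy--Schwarz inequality yields $(a_1-c)+\sum_{k\ge2}a_k\le c/\sqrt q$. Thus
\[
\sum_{k\ge0}a_k\le a_0+c\,(1+q^{-1/2})=\mu a_0/\lambda .
\]
By \eqref{eq:ncdescent}, $\Delta_k\to0$, so the limit of $(x_k)$ lies in $\X$. This proves \eqref{eq:ebnc}.

\medskip
\emph{Step 2: An example with equality.} Let $c=M(1-q)/(mq)$ and
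\[
a_0=1,\qquad a_1=c(1+\sqrt q),\qquad a_k=c\sqrt q\,(1-q)^{k-1}\quad(k\ge2).
\]
Put $x_k=\sum_{j\ge k}a_j$, so that $x_0=\mu/\lambda$. Define $h$ by $h(0)=0$, $h'(t)=mt$ for $t\le x_1$, and $h'(t)=mx_1+M(t-x_1)$ for $t\ge x_1$. Then $f(t)=(t^2/2-h(t))/\lambda$ is continuously differentiable, with second derivative $L$ to the left of $x_1$ and $-\rho$ to the right. Set
\[
\Delta_1=\frac{Ma_1}{q},\qquad\Delta_0=\frac{\Delta_1+M/2}{1-q},\qquad\Delta_k=\frac{ma_k^2}{2q(1-q)}\quad(k\ge2).
\]
We have $B(x_1,x_0)=M/2$ and $B(x_{k+1},x_k)=ma_k^2/2$ for $k\ge1$. Substitution shows that
\begin{equation}\label{eq:nceq}
\Delta_{k+1}=(1-q)\Delta_k-B(x_{k+1},x_k)\qquad\text{for all }k\ge0;
\end{equation}
for $k=1$, both sides equal $mc^2(1-q)/2$. Define $F(x_k)=\Delta_k/\lambda$, $F(0)=0$, and $F=+\infty$ elsewhere. The function $g=F-f$ is proper and closed, since it is continuous on its compact domain. Clearly $\X=\{0\}$.

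We check that $x_{k+1}\in T_\lambda(x_k)$. By \eqref{eq:nceq}, the chord of $\lambda F+h$ between $x_{j+1}$ and $x_j$ has slope
\[
s_j=h'(x_j)+q\Delta_j/a_j\ge h'(x_j).
\]
Moreover $s_j\le h'(x_{j-1})$ for $j\ge1$. Indeed, $q\Delta_1/a_1=M=h'(x_0)-h'(x_1)$, and for $j\ge2$,
\[
\frac{q\Delta_j}{a_j}=\frac{ma_j}{2(1-q)}\le ma_{j-1}=h'(x_{j-1})-h'(x_j).
\]
Consequently $Q_{x_k}(x_j)-Q_{x_k}(x_{j+1})=(s_j-h'(x_k))a_j$ is nonnegative for $j\le k$ and nonpositive for $j>k$. Since also $Q_{x_k}(0)=\lim_jQ_{x_k}(x_j)$, the point $x_{k+1}$ minimizes $Q_{x_k}$.

Now \eqref{eq:identity} and \eqref{eq:nceq} give $\frac12\delta(x_k)^2=q\Delta_k$ for every $k$. The PL hypothesis is trivial at $0$, so it holds on all of $\dom F$. Finally, \eqref{eq:ebnc} is an equality for $x=x_0$ and $x^+=x_1$.

\medskip
\emph{Step 3: The converse (ii).} Let $a=\|x-x^+\|$ and $\Gamma=\frac\gamma2\Dg(x,1/\gamma)$, so that
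\[
F(x)-\Gamma=\min_y\Big[f(x)+\langle\nabla f(x),y-x\rangle+g(y)+\frac1{2\gamma}\|y-x\|^2\Big].
\]
Taking $y=x^+$ and using $Q_x(x^+)\le\lambda F(x)$ gives $\Gamma\ge\frac12(\frac1\lambda-\frac1\gamma)a^2$. Taking for $y$ a nearest point of $\X$ and using the weak convexity of $f$ gives
\[
F(x)-\Gamma-F^*\le\frac{1+\gamma\rho}{2\gamma}\dist(x,\X)^2\le\frac{(1+\gamma\rho)\mu^2a^2}{2\gamma\lambda^2}\le\frac{(1+\gamma\rho)\mu^2}{\lambda(\gamma-\lambda)}\,\Gamma .
\]
Adding $\Gamma$ to both sides proves (ii). \qed

\end{document}
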